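# A Short Proof of Geometric Convergence for Positive Equicontinuous Kernels on a Bounded State Space

Claude

*Autonomous unpublished manuscript*

### SUMMARY

Roberts and Polson showed that a Markov chain on a bounded subset of $\mathbf R^p$, with a positive and uniformly equicontinuous transition density, converges to its stationary density at a uniform geometric rate in the $L^1$- and supremum norms. A direct proof is given, in which one identity yields both conclusions and no minorizing function is constructed. The rate is explicit. The argument also covers bounded kernels on sets of finite measure which are discontinuous or vanish on a sufficiently small set.

*Keywords:* DOEBLIN'S ARGUMENT; GIBBS SAMPLER; MARKOV CHAIN; UNIFORM ERGODICITY

## 1. INTRODUCTION

This paper gives a short proof of theorem 1 of Roberts and Polson (1994), the main result in their study of the Gibbs sampler. The difficulty in that theorem is that the kernel, although positive, need not be bounded away from 0. Their proof uses the Arzelà–Ascoli theorem and an argument by contradiction to minorize the two-step kernel. A separate lemma converts the minorization into $L^1$-convergence, and a further equicontinuity argument is indicated for the supremum norm.

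Other routes are known. A bounded kernel on a set of finite measure satisfies Doeblin's condition, so the general theory in Doob (1953), chapter V, applies. Schervish and Carlin (1992) and Baxter and Rosenthal (1995) obtain geometric convergence from compactness of the transition operator. Forré (2026) proves convergence without a rate, under much weaker hypotheses, by showing that laws with bounded densities come to overlap. The shortest earlier type of argument that we know has two stages: first establish a minorization or overlap for an iterate of the kernel, and then apply Doeblin's contraction argument.

Our approach dispenses with the first stage. We subtract a small constant $\delta$ from the kernel *even though it is not a lower bound*. This gains an amount of order $\delta$ and, for a bounded positive kernel, loses only $o(\delta)$. Equicontinuity is needed only to bound the kernel above. No result on Markov chains or compact operators is quoted.

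Subtracting a true lower bound is Doeblin's classical device; see lemma 2 of Roberts and Polson (1994) or section 2 of Cañizo and Mischler (2021). Estimates with a remainder in a second norm go back to Doeblin and Fortet (1937), and inequality (3.5) below is an $L^1$-analogue of the weak Poincaré inequalities of Röckner and Wang (2001). What we offer is the short proof obtained by combining these ideas, which we have not seen elsewhere. Section 2 recalls the classical calculation, and Section 3 contains the proof.

## 2. FINITE CASE

Let $K$ be a transition matrix on $m$ states, all of whose entries are at least $\delta>0$. Let $g_n$ be the difference between the law at time $n$ and the stationary law. Since $g_n$ sums to 0,

$$g_{n+1}(\psi)=\sum_\theta g_n(\theta)\{K(\theta,\psi)-\delta\}.$$

The matrix in braces is non-negative with row sums $1-m\delta$, so $\|g_{n+1}\|_1\le(1-m\delta)\|g_n\|_1$. This standard calculation is only motivation. We now repeat it when the expression in braces can be negative.

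## 3. CONTINUOUS CASE

Write $|A|$ for the Lebesgue measure of $A$, in any dimension. Let $\mathbf X$ be a Markov chain with state space $R\subset\mathbf R^p$, jointly measurable transition density $K\geq 0$ and stationary density $\pi$. Thus, with all integrals over $R$,

$$\int K(\theta,\psi)\,d\psi=1,\qquad \int\pi(\theta)K(\theta,\psi)\,d\theta=\pi(\psi)\qquad(\theta,\psi\in R).\tag{3.1}$$

In Roberts and Polson (1994), $R=\{\pi>0\}$. We take $R$ to lie in the support of the stationary distribution, so that every ball centred in $R$ meets $R$ in positive measure. This convention concerns only a null set (see remark 1).

The initial distribution on $R$ is arbitrary. For $n\ge1$ let $f_n$ be the density of $\mathbf X^{(n)}$, and put $g_n=f_n-\pi$. The norms are $\|g\|_1=\int|g|$ and $\|g\|_\infty=\sup|g|$.

The family $\{K(\theta,\cdot):\theta\in R\}$ is called *equicontinuous* if for each $\epsilon>0$ there is an $r>0$ such that

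$$|K(\theta,\psi)-K(\theta,\phi)|\le\epsilon\quad\text{whenever }\theta,\psi,\phi\in R\text{ and }|\psi-\phi|<r.$$

For bounded $R$, this holds whenever the family is equicontinuous at each point of $\mathbf R^p$, or of the closure of $R$ (see also remark 2).

*Lemma 1.* If $R$ is bounded and the family is equicontinuous, then $K\le C$ on $R\times R$ for some $C<\infty$.

*Proof.* Cover $R$ by finitely many balls $B_j$ centred in $R$, so small that every $K(\theta,\cdot)$ varies by at most 1 on each $A_j=B_j\cap R$. For $\psi\in A_j$,

$$1\ge\int_{A_j}K(\theta,\phi)\,d\phi\ge\{K(\theta,\psi)-1\}|A_j|.$$

Take $C=1+\max_j|A_j|^{-1}$. $\square$

*Theorem 1* (Roberts and Polson, 1994). Suppose that $R$ is bounded, that $\{K(\theta,\cdot):\theta\in R\}$ is equicontinuous and that $K>0$ on $R\times R$. Then there are $C<\infty$ and $0<\rho<1$, independent of the initial distribution, such that

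$$\|f_n-\pi\|_1\le2\rho^{\,n-2},\qquad\|f_n-\pi\|_\infty\le C\rho^{\,n-3}\qquad(n\ge1).\tag{3.2}$$

*Proof.* Take $C$ from lemma 1. Since $\int g_n=0$, for every constant $c$ we have

$$g_{n+1}(\psi)=\int g_n(\theta)\{K(\theta,\psi)-c\}\,d\theta.\tag{3.3}$$

The choices $c=0$ and $c=C/2$ give, respectively,

$$\|g_{n+1}\|_1\le\|g_n\|_1,\qquad\|g_{n+1}\|_\infty\le\tfrac12C\|g_n\|_1.\tag{3.4}$$

Let $S_\delta=\{(\theta,\psi)\in R\times R:K(\theta,\psi)<\delta\}$. These sets have finite measure and decrease to the empty set as $\delta\downarrow0$, so we may fix $0<\delta<1/|R|$ with $C|S_\delta|<|R|$. Take $c=\delta$ in equation (3.3). Since $|K-\delta|\le K-\delta+2\delta\,\mathbf I_{S_\delta}$, integration over $\psi$ gives

$$\|g_{n+2}\|_1\le(1-\delta|R|)\,\|g_{n+1}\|_1+2\delta|S_\delta|\,\|g_{n+1}\|_\infty.\tag{3.5}$$

Substituting inequalities (3.4), we obtain

$$\|g_{n+2}\|_1\le\rho^2\|g_n\|_1,\qquad\text{where }\rho^2=1-\delta\,(|R|-C|S_\delta|)\in(0,1).\tag{3.6}$$

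As $\|g_1\|_1,\|g_2\|_1\le2$, the first bound in (3.2) follows. The second follows from (3.4) for $n\ge2$, and from $0\le f_1,\pi\le C$ for $n=1$. $\square$

The same proof gives the following more general statement.

*Corollary 1.* Suppose that (3.1) holds, $|R|<\infty$, $K\le C$ on $R\times R$, and the zero set $Z=\{(\theta,\psi)\in R\times R:K(\theta,\psi)=0\}$ satisfies $C|Z|<|R|$. Then there is a $\delta\in(0,1/|R|)$ with $C|S_\delta|<|R|$. For any such $\delta$, the bounds (3.2) hold with $\rho$ given by (3.6).

*Proof.* As $\delta\downarrow0$, $|S_\delta|\downarrow|Z|$, so $\delta$ exists. The rest of the proof of theorem 1 is unchanged. $\square$

The condition on $Z$ cannot be weakened to $C|Z|\le|R|$. On $R=(0,1)$, let $K=2$ when $\theta$ and $\psi$ lie in the same half of the interval and $K=0$ otherwise. Then $\pi=1$ is stationary and $C|Z|=|R|$, but the chain never leaves its initial half.

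*Remark 1.* Our conventions on null sets serve only to give a pointwise supremum. If stationarity holds only almost everywhere, or if $R$ contains points outside the support, discard any null $A_j$ in lemma 1. The proof then applies with $\|\cdot\|_\infty$ read as the essential supremum. When the densities $K(\theta,\cdot)$ are equicontinuous on all of $\mathbf R^p$, the functions $f_n$ and $\int\pi(\theta)K(\theta,\cdot)\,d\theta$ are continuous there. For these versions, the essential supremum of $|g_n|$ is its supremum over $\mathbf R^p$.

*Remark 2.* Our reading of equicontinuity is the one that the Arzelà–Ascoli step of the original proof requires. With equicontinuity merely at each point of $R$, the theorem would be false. Let $R$ be the union of the intervals $I_k=(2^{-k},2^{1-k})$, $k\ge1$, and set

$$K(\theta,\psi)=\frac{1+k2^k\,\mathbf I[\psi\in I_k]}{k+1}\qquad(\theta\in I_k).$$

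Every $K(\theta,\cdot)$ is positive and is constant on each interval. The stationary density equals $(k+1)/3$ on $I_k$. A chain started in $I_k$ is there at time $n$ with probability at least $\{k/(k+1)\}^n$, whereas the stationary mass of $I_k$ tends to 0 as $k\to\infty$. Hence the supremum of $\|f_n-\pi\|_1$ over starting points is 2 for every $n$.

### 3.1. Example

Consider the Gibbs sampler for $\pi(x,y)=3|x-y|$ on $R=(0,1)^2$. Both full conditional densities have the form

$$q(x\mid y)=\frac{2|x-y|}{y^2+(1-y)^2},$$

which lies between $2|x-y|$ and $4|x-y|$. One sweep has kernel $K(\theta,\psi)=q(\psi_1\mid\theta_2)\,q(\psi_2\mid\psi_1)$, so we may take $C=16$. Here $\inf_\theta K(\theta,\psi)=0$ for every $\psi$, and so no one-step minorization exists.

If $K(\theta,\psi)<\delta$, then $|\psi_1-\theta_2|$ or $|\psi_2-\psi_1|$ is less than $\sqrt\delta/2$. Therefore $|S_\delta|\le2\sqrt\delta$. With $\sqrt\delta=1/48$, corollary 1 gives the bounds (3.2) with $\rho^2\le1-1/6912$. The figure is conservative, but it is obtained without examining any iterate of $K$.

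## 4. CONCLUSION

For a bounded positive kernel on a set of finite measure, Doeblin's calculation goes through without a lower bound on the kernel. The error is confined to the set where the kernel is small, and the upper bound absorbs it. Together with lemma 1, this proves the theorem of Roberts and Polson in both norms. The rate depends only on $|R|$, the upper bound $C$, and the level $\delta$ and measure of one set $S_\delta$. It is not claimed to be sharp, and unbounded kernels lie outside the argument.
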